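\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\xx}{{\bf x}}
\newcommand{\vv}{{\bf v}}
\newcommand{\uu}{{\bf u}}
\newcommand{\bb}{{\bf b}}
\newcommand{\ee}{{\bf e}}
\newcommand{\jj}{{\bf j}}
\newcommand{\EE}{{\bf E}}
\newcommand{\FF}{{\bf F}}
\newcommand{\one}{{\bf 1}}
\newcommand{\RR}{\mathbb R}
\newcommand{\JJ}{\mathbb J}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
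\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\ax}{a_{\mathrm x}}
\newcommand{\av}{a_{\mathrm v}}
\newcommand{\Bm}{B_{\rm max}}
\newcommand{\eps}{\varepsilon}

\title{A lower bound for the full-horizon magnetic control of the Vlasov--Poisson system, and its sharpness at ground states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a lower bound for the magnetic control problem of Albi, Dimarco, Ferrarese and Pareschi for the two-dimensional Vlasov--Poisson system in a slab. The field is spanned by a fixed smooth partition of unity, linearly independent on the plasma region, and the target is the midplane with zero transverse velocity. Conservation of energy and of phase-space volume determines a ground state, whose tracking cost no control can beat. We show that staying near this state has a further price. Let the control penalty $\gamma$ tend to zero and the amplitude bound $\Bm$ to infinity. For every bounded datum of finite energy, other than a nonincreasing function of the speed alone, the cost per unit time exceeds that of the ground state by at least $(1-o(1))\lambda$, where $\lambda\asymp\gamma^{1/3}+\Bm^{-2/3}$ is given by a variational problem for the control coefficients. On a fixed horizon, when the datum is a ground state with finite third moment, this order is attained by a periodic train of velocity-reversing pulses. The constant is also attained if the ground state vanishes near the walls and the field depends only on time and the transverse variable. In contrast, static fields and the instantaneous feedback law exceed the ground-state cost by an amount independent of $\gamma$ and $\Bm$.
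\end{abstract}

\noindent\textbf{MSC} 35Q83; 35Q93; 49J45; 82D10

\section{Introduction}\label{sec:intro}

A magnetic field turns the velocities of charged particles without changing their speed or the volume they occupy in phase space. These two facts limit what any confinement strategy can achieve in a collisionless plasma. Gardner \cite{Gardner} turned the conservation of volume into a quantitative bound by rearranging the distribution function into a ground state, and his argument has since been refined in several directions \cite{Helander,Updike}. Bounds of this type identify states that cannot be reached. They do not say what it costs to remain close to the best state that is allowed.

The optimal magnetic control of the Vlasov--Poisson system has been studied analytically in \cite{Knopf,KnopfWeber}, where existence of minimizers and optimality conditions are established, and numerically in \cite{Bartsch}. Albi, Dimarco, Ferrarese and Pareschi introduced an instantaneous feedback law in \cite{ADFPinst} and compared it with full-horizon optimization in \cite{ADFP}. In their experiments the optimization gives a moderate improvement over the feedback. On the side of controllability, approximate reachability of all rearrangements is known for some linear Liouville equations driven by potentials \cite{KPS}. Sharp orders for a control cost were recently obtained in \cite{CisseBoutayeb}, for small terminal targets near a homogeneous Gaussian equilibrium of the Vlasov--Maxwell system. We know of no earlier lower bound on the optimal magnetic confinement cost that goes beyond the conservation laws.

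We consider the problem of \cite{ADFP}. The distribution function solves
\begin{equation}\label{eq:VP}
\begin{split}
&\partial_tf+\vv\cdot\nabla_\xx f+(\EE+B\,\JJ\vv)\cdot\nabla_\vv f=0,\qquad \JJ\vv=(v_y,-v_x),\\
&\EE=-\nabla_\xx\phi,\qquad-\Delta_\xx\phi=\rho-\bar\rho,\qquad\rho=\int f\,d\vv,
\end{split}
\end{equation}
in a slab with reflecting walls. The field $B$ is a time-dependent combination of finitely many fixed kernels, with $|B|\le\Bm$, and the functional is
\begin{equation}\label{eq:J}
\cJ=\int_0^T\Big(\cD(f)+\frac\gamma2\cR(f,\bb)\Big)dt+\cD(f(T)).
\end{equation}
Here $\cD$ is a quadratic tracking cost for the transverse position and velocity, and $\cR$ is the control effort weighted by the density.

Our aim is to find how far this cost can be lowered. Let $\cD_*$ be the minimum of $\cD$ compatible with the conservation laws. For kernels forming a smooth partition of unity, and under the nondegeneracy conditions of Section~\ref{sec:setting}, we prove that every control satisfies
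\begin{equation}\label{eq:intro}
\cJ\ge(T+1)\cD_*+(1-o(1))\,\lambda T,\qquad\lambda\asymp\gamma^{1/3}+\Bm^{-2/3},
\end{equation}
as $\gamma\to0$ and $\Bm\to\infty$, uniformly in $T\ge1$. The bound depends on the datum only through its conserved quantities, which it shares with its ground state. When the datum is that ground state and $T$ is fixed, the order in \eqref{eq:intro} is attained, provided the third velocity moment is finite. If moreover the ground state vanishes near the walls and the kernels depend only on the transverse variable, then \eqref{eq:intro} is the exact expansion of the optimal value. We also prove that the instantaneous law and static fields cost at least $(T+1)\cD_*+cT$ for $T\ge1$, with $c>0$ independent of $\gamma$ and $\Bm$. For these ground-state data, full-horizon control therefore reduces the excess over $(T+1)\cD_*$ by an unbounded factor.

The exponents have a simple origin. The ground state is not stationary, and left alone for a time $\tau$ it acquires an excess cost of order $\tau^2$. A short pulse that rotates all velocities by $\pi$ makes the plasma retrace its motion. The ground state is anisotropic, however, so the pulse passes through expensive states and costs an amount of order $\eps=\sqrt\gamma+1/\Bm$. Balancing $\tau^2$ against $\eps/\tau$ gives $\eps^{2/3}$. The main work is to show that no other use of the given kernels does better.

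Several ingredients come from elsewhere. The pulse train is a kinetic version of the Carr--Purcell echo sequence \cite{CarrPurcell}, and the cost of one pulse is a Modica--Mortola transition energy \cite{ModicaMortola}. The resulting sawtooth and the exponent $2/3$ are those of M\"uller's model of microstructure \cite{Muller}, here arising in time, and we localize to short windows in the spirit of \cite{AlbertiMuller}. The stability of the ground state is an energy--Casimir argument, as in \cite{Rein}. Upper bounds for the regularization of chattering controls in finite dimension can be found in \cite{CGPT}.

Section~\ref{sec:setting} fixes the setting and states the results. Section~\ref{sec:lower} derives the lower bound, and Section~\ref{sec:upper} constructs the controls that match it. Section~\ref{sec:sod} bounds $\cD_*$ explicitly for the double Sod test of \cite{ADFP}, and Section~\ref{sec:conclusions} discusses what remains open. The two appendices treat the ground state and the instantaneous control.

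\section{Problem setting}\label{sec:setting}

Let $\xx=(x,y)\in\Omega_\xx=(\RR/L_x\mathbb Z)\times(-L,L)$ and $\Omega=\Omega_\xx\times\RR^2$. Particles are reflected specularly at $y=\pm L$, where $\partial_y\phi=0$, and $\bar\rho$ is the mean of $\rho$. Given kernels $\cK_1,\dots,\cK_{N_g}$, we set
\[
B_\bb(\xx)=\sum_{k=1}^{N_g}b_k\cK_k(\xx),\qquad|\bb|=\max_k|b_k|,\qquad\one=(1,\dots,1).
\]
A control $\bb\in L^2(0,T;\RR^{N_g})$ is admissible if $\|B_{\bb(t)}\|_\infty\le\Bm$ for a.e.\ $t$. As in all the tests of \cite{ADFP}, the targets are the midplane and $v_y=0$. The two terms in \eqref{eq:J} are
\begin{align*}
\cD(f)&=\frac12\int_\Omega\big[\alpha_{\mathrm x}y^2+\beta_{\mathrm x}(y-\bar y)^2+\alpha_{\mathrm v}v_y^2+\beta_{\mathrm v}(v_y-\bar v)^2\big]f\,d\xx\,d\vv,\\
\cR(f,\bb)&=\sum_{k=1}^{N_g}b_k^2\int_{\Omega_\xx}\cK_k\,\rho\,d\xx,
\end{align*}
where $\bar y$ and $\bar v$ are the means of $y$ and $v_y$ under $f$. The weights $\alpha_{\mathrm x},\alpha_{\mathrm v}>0$ and $\beta_{\mathrm x},\beta_{\mathrm v}\ge0$ are fixed, and we write $\ax=\alpha_{\mathrm x}+\beta_{\mathrm x}$ and $\av=\alpha_{\mathrm v}+\beta_{\mathrm v}$. The small parameter is
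\[
\eps:=\sqrt\gamma+\Bm^{-1}>0 .
\]
Either $\gamma=0$ or $\Bm=\infty$ is allowed. On the initial datum we assume the following.

\begin{itemize}
\item[(H1)] $f_0\ge0$ is bounded, $(1+|\vv|^2)f_0\in L^1(\Omega)$, and $f_0$ is not a nonincreasing function of $|\vv|$ alone.
\end{itemize}
The excluded data are stationary under every magnetic field. Let $\cM=\int f_0$, let $\Gamma(s)=\sup_{|S|=s}\int_Sf_0$, and let $\cE(g)=\frac12\int|\vv|^2g+\frac12\int|\EE[g]|^2$ be the energy. We introduce the convex sets
\begin{align*}
\cC&=\Big\{g\ge0:\ \int g=\cM,\ \int|\vv|^2g<\infty,\ \int_Sg\le\Gamma(|S|)\text{ for all measurable }S\subset\Omega\Big\},\\
\cA&=\{g\in\cC:\ \cE(g)\le\cE(f_0)\}.
\end{align*}
By a \emph{solution} we mean a weak solution of \eqref{eq:VP} with datum $f_0$ that is weakly continuous in $L^1(\Omega)$ and takes values in $\cA$. This includes the energy-conserving solutions transported by a measure-preserving flow. No uniqueness is needed. We denote by $\cJ_{\min}$ the infimum of $\cJ$ over all admissible controls and all corresponding solutions.

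The following proposition is proved in Appendix~\ref{app:ground}.

\begin{proposition}\label{prop:ground}
Under {\rm(H1)}, $\cD$ has a unique minimizer $f_*$ on $\cA$, called the ground state. Set $\cD_*=\cD(f_*)$ and $\cX=\cD-\cD_*$.
\begin{itemize}
\item[\rm(a)] $f_*$ is equimeasurable with $f_0$ and has the same energy. There are $\mu>0$ and a bounded nonincreasing function $\Phi$ such that, with $\nu=\mu+\av$,
\[
f_*=\Phi(w),\qquad w=\frac\mu2v_x^2+\frac\nu2v_y^2+w_0(y),\qquad w_0=\frac\ax2y^2+\mu\phi_*(y).
\]
Here $\phi_*$ is the potential of $f_*$, normalized by $\phi_*(0)=0$. The function $w_0$ is $C^2$, even, and nondecreasing in $|y|$.
\item[\rm(b)] The density $\rho_*$ is Lipschitz, even, and nonincreasing in $|y|$. With $E_*=-\phi_*'$, $p_*=\int v_y^2f_*\,d\vv$ and $G=\ax y+\av E_*$, we have
\begin{equation}\label{eq:moments}
\int(v_x^2-v_y^2)f_*\,d\vv=\frac\av\mu p_*,\qquad\rho_*E_*-p_*'=\frac1\nu\rho_*G,\qquad|G|\ge\ax|y|.
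\end{equation}
\item[\rm(c)] Let $g_n\in\cA$. If $\cX(g_n)\to0$, then $g_n\to f_*$ in distributions. If $g_n\to f_*$ in distributions, then the velocity moments of $g_n$ of order at most two, and the products $\rho[g_n]\EE[g_n]$, converge weakly in $L^1(\Omega_\xx)$ to those of $f_*$.
\item[\rm(d)] If $g\in\cA$ has density $\rho$ and current $\jj=\int\vv g\,d\vv=\rho\boldsymbol\xi$, then
\begin{equation}\label{eq:coercive}
\cX(g)\ge\frac\mu2\int\rho|\boldsymbol\xi|^2\,d\xx,\qquad\cX(g)\ge\frac\nu2\int\rho\,(\xi_y-\bar v)^2\,d\xx.
\end{equation}
\end{itemize}
\end{proposition}

By (a), the datum $f_*$ defines the same set $\cA$ as $f_0$, so it is its own ground state. On the kernels we assume the following.

\begin{itemize}
\item[(H2)] $\cK_k\in C^2(\overline\Omega_\xx)$, $\cK_k\ge0$, $\sum_k\cK_k=1$, and the $\cK_k$ are linearly independent on the strip $U=\{\rho_*>0\}$.
\end{itemize}
The sigmoid kernels used in the experiments of \cite{ADFP}, once divided by their sum, are linearly independent analytic functions of $y$. They satisfy (H2) for every datum.

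We can now define the constant in \eqref{eq:intro}. For $\theta,\bb\in\RR^{N_g}$ let
\[
\cW(\theta)=\frac{\av^2}{2\mu}\int p_*\sin^2B_\theta\,d\xx,\qquad
\ell(\theta,\bb)=\frac\gamma2\sum_km_kb_k^2+\cW(\theta),\qquad m_k=\int\cK_k\rho_*\,d\xx>0.
\]
A \emph{path} is an $H^1$ curve $\theta(t)$ on a compact interval with $\|B_{\dot\theta}\|_\infty\le\Bm$ a.e., and its \emph{action} is $\int\ell(\theta,\dot\theta)\,dt$. A \emph{pulse} is a path, of any duration, from $0$ to an odd multiple of $\pi\one$. Let $\sigma$ be the infimum of the action over all pulses, and set
\begin{equation}\label{eq:lambda}
A=\frac1\nu\int\rho_*G^2\,d\xx>0,\qquad\tau=\Big(\frac{12\sigma}A\Big)^{1/3},\qquad
\lambda=\frac\sigma\tau+\frac{A\tau^2}{24}=\frac{3\sigma}{2\tau}=\Big(\frac{9A\sigma^2}{32}\Big)^{1/3}.
\end{equation}
Lemma~\ref{lem:pulse} shows that $\sigma\asymp\eps$. Hence $\tau\asymp\eps^{1/3}$ and $\lambda\asymp\gamma^{1/3}+\Bm^{-2/3}$.

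\begin{theorem}[Lower bound]\label{thm:lower}
Assume {\rm(H1)} and {\rm(H2)}, and let $\eta>0$. There are $\eps_0,C_0>0$ such that, for $\eps\le\eps_0$ and all $T\ge C_0\eps^{1/3}$,
\[
\cJ_{\min}\ge(T+1)\cD_*+(1-\eta)\lambda T.
\]
The constants depend only on $\eta$, the domain, the weights, the kernels and $f_*$.
\end{theorem}

\begin{theorem}[Sharpness]\label{thm:upper}
Assume {\rm(H1)} and {\rm(H2)}, let $f_0=f_*$, and fix $T>0$.
\begin{itemize}
\item[\rm(i)] If $\rho_*$ vanishes near the walls and the kernels depend only on $y$, then
\[
\cJ_{\min}=(T+1)\cD_*+(1+o(1))\lambda T\qquad\text{as }\eps\to0.
\]
\item[\rm(ii)] If only $\int|\vv|^3f_*<\infty$, then $\cJ_{\min}-(T+1)\cD_*\asymp\gamma^{1/3}+\Bm^{-2/3}$ as $\eps\to0$, with constants that may depend on $T$.
\end{itemize}
\end{theorem}

Explicit ground states as in (i) are given in Remark~\ref{rem:waterbag}. The moment condition in (ii) holds for the ground state of every datum with finite third moment.

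For $\gamma>0$, the kinetic form of the instantaneous law of \cite[Appendix B]{ADFP} selects, at each time, a minimizer of $\frac12\bb\cdot H\bb-\FF\cdot\bb$ subject to $\|B_\bb\|_\infty\le\Bm$, where
\begin{equation}\label{eq:feedback}
H=\gamma\,\mathrm{diag}\Big(\int\cK_k\rho\,d\xx\Big),\qquad
F_k=\int_\Omega\cK_k\,v_x\big(\ax y-\beta_{\mathrm x}\bar y+\av v_y-\beta_{\mathrm v}\bar v\big)f\,d\xx\,d\vv.
\end{equation}

\begin{theorem}[Instantaneous and static controls]\label{thm:inst}
Assume {\rm(H1)} and {\rm(H2)}. There is $c>0$, independent of $\gamma$, $\Bm$ and $T\ge1$, such that every solution whose control is given by the instantaneous law, or is constant in time, satisfies
\[
\int_0^T\cD(f)\,dt\ge(\cD_*+c)\,T.
\]
\end{theorem}

\begin{remark}\label{rem:explicit}
The pulse cost can be estimated without reference to the kernels. Let $P=\int p_*\,d\xx$. Then
\begin{gather*}
\sigma=\frac{\pi\av^2P}{4\mu\Bm}\qquad\text{if }\gamma=0,\\
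2\av\sqrt{\gamma/\mu}\int\sqrt{\rho_*p_*}\,d\xx\le\sigma\le2\av\sqrt{\gamma\cM P/\mu}\qquad\text{if }\Bm=\infty.
\end{gather*}
Indeed, with $\Theta=B_\theta$, Jensen's inequality gives $\ell\ge\int(\frac\gamma2\rho_*\dot\Theta^2+\frac{\av^2}{2\mu}p_*\sin^2\Theta)\,d\xx$. The lower bounds follow by integrating in time at each $\xx$, using $|\dot\Theta|\le\Bm$ or the arithmetic--geometric mean inequality. The upper bounds come from spatially uniform pulses, namely $B=\Bm$ in the first case and truncations of $B=\kappa\,\mathrm{sech}(\kappa t)$, with $\kappa^2=\av^2P/(\mu\gamma\cM)$, in the second. Thus for $\gamma=0$ additional kernels do not change $\lambda$ at all.
\end{remark}

\section{Derivation of the lower bound}\label{sec:lower}

We first study the action of paths. We then show that, over short times and near the ground state, the kinetic system is described by the angles through which the field has turned the velocities. Throughout, $c$ and $C$ denote positive constants independent of $\gamma$ and $\Bm$.

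\subsection{The cost of a velocity reversal}

Let $d(\theta)=\min_{l\in\mathbb Z}|\theta-l\pi\one|$ and $r\in(0,1)$. We call the cube $|\theta-l\pi\one|\le r$ an even or odd \emph{well}, according to the parity of $l$. A \emph{reversal} of a path is an open time interval on which $d>r$ and at whose endpoints the path lies in wells of opposite parity. A path has finitely many reversals, they are disjoint, and there is one between any two visits to wells of opposite parity.

\begin{lemma}\label{lem:pulse}
The following hold, with $c$ and $C$ independent of $r$.
\begin{itemize}
\item[\rm(a)] $\omega(r):=\inf_{d\ge r}\cW>0$, and the Hessian of $\cW$ at $0$ is positive definite.
\item[\rm(b)] A path that starts at $0$ and reaches $|\theta|=\pi\Lambda$, with $\Lambda\in\mathbb N$, satisfies $\int_{\{d\ge1\}}\ell\,dt\ge c\,\eps\Lambda$. Moreover $c\,\eps\le\sigma\le C\eps$.
\item[\rm(c)] Every reversal has action at least $(1-Cr)\sigma$. There is a pulse with action at most $(1+Cr)\sigma$, duration at most $C_r\eps$, and $|\theta|\le C$.
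\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $\cW$ is smooth, bounded and $\pi\one$-periodic. If $\cW(\theta)=0$, then $B_\theta$ takes values in $\pi\mathbb Z$ on the connected set $U$, and (H2) gives $d(\theta)=0$. It remains to exclude $\cW(\theta_n)\to0$ with $d(\theta_n)\to\infty$. Write $\theta_n=c_n\one+s_n\zeta_n$ with $\zeta_n\perp\one$, $|\zeta_n|=1$ and $s_n\to\infty$, and assume that $\zeta_n\to\zeta$. By (H2), $B_\zeta$ is not constant on $U$. Hence a fixed directional derivative of $B_{\zeta_n}$ is bounded away from zero on some disc in $U$, for large $n$. Integration by parts shows that $\cos(2B_{\theta_n})\rightharpoonup0$ on this disc, so $\liminf\cW(\theta_n)>0$. The Hessian at $0$ is the Gram matrix $\frac{\av^2}\mu\int p_*\cK_j\cK_k$, which is positive definite by (H2).

(b) Linear independence gives $|\dot\theta|\le C\Bm$. On $\{d\ge1\}$ we therefore have
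\[
\eps|\dot\theta|\le C(1+\gamma|\dot\theta|^2)\le C\ell.
\]
The function $|\theta(t)|$ crosses each interval $(l\pi+1,(l+1)\pi-1)$ with $0\le l<\Lambda$, and $d\ge1$ while it lies in one of them. This proves the first claim and $\sigma\ge c\,\eps$. A straight segment traversed with $|\dot\theta|=1/\eps\le\Bm$ is a path on which $\ell\le C$. Its action is at most $C\eps$ times its length, and so $\sigma\le C\eps$.

(c) Join the endpoints of a reversal to the centers of their wells by two such segments. This adds at most $Cr\sigma$ to the action and, after a translation, produces a pulse. The first claim follows. For the second, apply the same construction to a reversal of a pulse with action at most $(1+r)\sigma$. The resulting pulse lasts at most $2\sigma/\omega(r)+2r\eps$, and it is bounded by (b).
\end{proof}

\subsection{From the kinetic system to the rotation angles}

Let $R_\vartheta$ be the counterclockwise rotation by $\vartheta$. Given a solution and a reference time $t_0$, we set
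\[
\theta(t)=\int_{t_0}^t\bb\,ds,\qquad\Theta=B_{\theta(t)}(\xx),\qquad\uu=R_\Theta\vv,\qquad g(t,\xx,\uu)=f(t,\xx,\vv).
\]
This change of variables preserves volume, density and energy, so $g(t)\in\cA$. When \eqref{eq:VP} is tested with $\psi(\xx,R_\Theta\vv)$, where $\psi\in C^1_c(\Omega)$, the time derivative of $\Theta$ cancels the magnetic force. We obtain
\begin{equation}\label{eq:frame}
\frac d{dt}\int\psi g=\int\Big[\vv\cdot\nabla_\xx\psi+\big(R_\Theta\EE-(\vv\cdot\nabla\Theta)\JJ\uu\big)\cdot\nabla_\uu\psi\Big]g,\qquad\vv=R_{-\Theta}\uu.
\end{equation}
The kinetic energy, $\|\rho\|_2$ and $\|\EE\|_2$ are bounded on $\cA$ (Appendix~\ref{app:ground}). A cutoff in $\uu$ therefore extends \eqref{eq:frame} to $\psi=\chi(y)u_y$ with $\chi\in C_c^1(-L,L)$. We take $\chi$ odd and normalized by $\int\chi^2\rho_*\,d\xx=\nu$, and define
\[
q(t)=\int\chi u_yg=\int\chi\,(j_x\sin\Theta+j_y\cos\Theta)\,d\xx,\qquad h=\frac1\nu\int\chi\rho_*G\,d\xx.
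\]
Letting $\chi$ approach $G/\sqrt A$ in $L^2(\rho_*d\xx)$, we can make $h$ as close to $\sqrt A$ as we wish. We assume $h>0$.

\begin{lemma}\label{lem:freeze}
Consider a sequence of solutions with arbitrary controls, and intervals $I_n=[t_n,t_n']$, the reference time being $t_n$. Suppose that $|I_n|\to0$, that $\cX(f_n(t_n))\to0$, and that $\theta_n$ is bounded on $I_n$ uniformly in $n$. Then, uniformly on $I_n$ and with the index $n$ omitted,
\begin{gather}
\cX(f)=\cW(\theta)+o(1),\qquad\int\cK_k\rho\,d\xx=m_k+o(1),\qquad\FF=-\nabla\cW(\theta)+o(1),\label{eq:freeze}\\
\dot q=Q(\theta)+o(1)\ \text{ a.e.},\qquad|q|\le\big(1+Cd(\theta)+o(1)\big)\sqrt{2\cX(f)}.\label{eq:q}
\end{gather}
Here $\FF$ is defined in \eqref{eq:feedback}, and $Q$ is a smooth function with $Q(l\pi\one)=(-1)^lh$.
\end{lemma}

\begin{proof}
It suffices to consider arbitrary times $s_n\in I_n$ for which $\theta_n(s_n)$ converges to some $\theta$. By Proposition~\ref{prop:ground}(c), $g_n(t_n)=f_n(t_n)\to f_*$. The right-hand side of \eqref{eq:frame} is bounded for each $\psi$, so also $g_n(s_n)\to f_*$ in distributions.

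The quantities in \eqref{eq:freeze}, and the expression for $\dot q$ given by \eqref{eq:frame}, are built from $\rho\EE$ and moments of $g$ of order at most two, with uniformly convergent coefficients. By Proposition~\ref{prop:ground}(c), their limits are obtained by replacing $g$ with $f_*$. Since $f_*$ is even in $u_x$ and in $u_y$, the limiting current vanishes, and \eqref{eq:moments} gives
\[
\int v_y^2f_*\,d\uu=p_*+\frac\av\mu p_*\sin^2\Theta,\qquad\int v_xv_yf_*\,d\uu=-\frac\av\mu p_*\sin\Theta\cos\Theta.
\]
This proves \eqref{eq:freeze}. The limit $Q(\theta)$ of $\dot q$ is smooth in $\theta$. At $\theta=l\pi\one$ we have $\nabla\Theta=0$ and $\vv=(-1)^l\uu$, so that, by \eqref{eq:moments},
\[
Q(l\pi\one)=(-1)^l\int(\chi'p_*+\chi\rho_*E_*)\,d\xx=(-1)^lh.
\]
Finally, $|q|\le|\int\chi j_y|+Cd(\theta)\|\jj\|_1$. By \eqref{eq:coercive} and the Cauchy--Schwarz inequality, $\cM|\bar v|\le\|\jj\|_1\le C\sqrt\cX$ and
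\[
\Big|\int\chi j_y\Big|\le\Big(\frac1\nu\int\chi^2\rho\Big)^{1/2}\sqrt{2\cX}+|\bar v|\,\Big|\int\chi\rho\Big|.
\]
Since $\int\chi^2\rho\to\nu$ and $\int\chi\rho\to0$, the bound on $|q|$ follows.
\end{proof}

\subsection{The estimate on a short window}

\begin{lemma}\label{lem:window}
Fix $N\in\mathbb N$. For any sequence of parameters with $\eps\to0$, of admissible controls and solutions, and of time intervals $I$ of length $N\tau$,
\[
\liminf\frac1\sigma\int_I\Big(\cX(f)+\frac\gamma2\cR\Big)dt\ge\frac32N-1.
\]
\end{lemma}

\begin{proof}
We translate time so that $I=[0,N\tau]$, and we may assume that the integral is at most $\frac32N\sigma=O(\tau^3)$. Then there is $t_0\in[0,\tau^2]$ with $\cX(f(t_0))=O(\tau)$, which we take as reference time. In this proof $C$ may depend on $N$ and $\chi$ but not on $r$, and $o(1)$ refers to fixed $r$.

\emph{Step 1: the angles stay bounded.} Fix $\Lambda$ so large that the lower bound $c\,\eps\Lambda$ in Lemma~\ref{lem:pulse}(b) is at least $2N\sigma$. Lemma~\ref{lem:freeze} applies from $t_0$ until $|\theta|$ first reaches $\pi\Lambda$ or the window ends. Since $\omega(r)>0$, it gives
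\begin{equation}\label{eq:compare}
\cX(f)+\frac\gamma2\cR\ge(1-o(1))\,\ell(\theta,\dot\theta)\qquad\text{where }d(\theta)\ge r.
\end{equation}
Reaching $|\theta|=\pi\Lambda$ would thus cost at least $(2-o(1))N\sigma$, which is impossible. Hence Lemma~\ref{lem:freeze} and \eqref{eq:compare} hold on all of $[t_0,N\tau]$.

\emph{Step 2: the cost outside the wells.} Let $\Sigma=\{t\in[t_0,N\tau]:d(\theta(t))\le r\}$, and let $\Sigma^c$ be its complement in $[t_0,N\tau]$. By \eqref{eq:compare}, $|\Sigma^c|\le C\tau^3/\omega(r)$, so $|\Sigma|=(N-o(1))\tau$. If $\theta$ has $J$ reversals, Lemma~\ref{lem:pulse}(c) gives
\begin{equation}\label{eq:outside}
\int_{\Sigma^c}\Big(\cX+\frac\gamma2\cR\Big)dt\ge(1-Cr-o(1))\,J\sigma.
\end{equation}
In particular $J\le2N$ when $r$ is small.

\emph{Step 3: the cost inside the wells.} Removing the reversals from $[t_0,N\tau]$ leaves $J+1$ intervals. On each of them, all the wells visited have the same parity. By \eqref{eq:q}, on such an interval $|\dot q\mp h|\le Cr+o(1)$ a.e.\ in $\Sigma$, with a fixed sign, while $|\dot q|\le C$ in $\Sigma^c$. Therefore $q$ differs by at most $(Cr+o(1))\tau$ from an affine function of slope $\pm h$.

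The square of such an affine function has integral at least $h^2|S|^3/12$ over any measurable set $S$. We apply this to the $J+1$ parts of $\Sigma$ and use the convexity of the cube to obtain
\[
\|q\|_{L^2(\Sigma)}\ge\Big(\frac{hN^{3/2}}{\sqrt{12}\,(J+1)}-Cr-o(1)\Big)\tau^{3/2}.
\]
The bound on $|q|$ in \eqref{eq:q} and the relation $\tau^3=12\sigma/A$ now yield
\begin{equation}\label{eq:inside}
\int_\Sigma\cX\,dt\ge\Big(\frac{h^2}A\,\frac{N^3}{2(J+1)^2}-Cr-o(1)\Big)\sigma.
\end{equation}

We add \eqref{eq:outside} and \eqref{eq:inside}. By the arithmetic--geometric mean inequality,
\[
\frac{J+1}2+\frac{J+1}2+\frac{h^2}A\,\frac{N^3}{2(J+1)^2}\ge\frac32\Big(\frac{h^2}A\Big)^{1/3}N.
\]
The lower limit is therefore at least $\frac32(h^2/A)^{1/3}N-1-Cr$. It remains to let $r\to0$ and then $h^2\to A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $N\ge2$. By Lemma~\ref{lem:window}, for small $\eps$ every window of length $N\tau$ contributes at least
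\[
\Big(\frac32N-2\Big)\sigma=\Big(1-\frac4{3N}\Big)\lambda N\tau
\]
to $\int(\cX+\frac\gamma2\cR)\,dt$. The interval $[0,T]$ contains at least $T/(N\tau)-1$ disjoint windows, and $\cX\ge0$ at all times, including $T$. We choose first $N$ and then $C_0$ large in terms of $\eta$. The datum enters only through $\cA$, which is determined by $f_*$.
\end{proof}

\begin{remark}\label{rem:free}
A weaker bound holds even if the partition of unity is refined arbitrarily as $\gamma\to0$. On every time interval $I$ of length one,
\[
\int_I\Big(\cX+\frac\gamma2\cR\Big)dt\ge(1-o(1))\frac{\sqrt{\gamma\mu}}\nu\int\rho_*|G|\,d\xx.
\]
Indeed, we may assume that the left side tends to zero. By Jensen's inequality and \eqref{eq:coercive}, it is at least $\sqrt{\gamma\mu}\iint|Bj_x|$. For any $\chi\in C_c^1(-L,L)$ with $|\chi|\le1$, we integrate the momentum balance
\[
\frac d{dt}\int\chi j_y=\int(\chi'v_y^2+\chi E_y)f-\int\chi Bj_x
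\]
between two times that approach the ends of $I$ and at which $\cX\to0$. Proposition~\ref{prop:ground}(c) and bounded convergence give $\iint\chi Bj_x\to\nu^{-1}\int\chi\rho_*G$. We then let $\chi$ approach the sign of $G$.
\end{remark}

\section{Construction of the pulsed control}\label{sec:upper}

In this section we prove Theorem~\ref{thm:upper}. The lower bounds follow from Theorem~\ref{thm:lower}, so we only have to construct controls. Constants may now depend on $T$. We replace $\tau$ by $T/\lceil T/\tau\rceil=(1+o(1))\tau$, so that $T$ is a multiple of $\tau$.

Given a pulse $\bar\theta:[0,\delta]\to\RR^{N_g}$ with $\delta=O(\eps)$, let $\bb$ be the $\tau$-periodic control equal to $\dot{\bar\theta}(t-\tau/2)$ on $[\tau/2,\tau/2+\delta]$ and to zero on the rest of $[0,\tau]$. In both cases below the field does not depend on $x$, and we use solutions independent of $x$, with $\EE=(0,E)$.

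With reference time $0$, the characteristics $Z=(Y,\uu)$ issued from $z=(y,\vv)$ satisfy, away from the walls,
\begin{equation}\label{eq:char}
\dot Z=V\big(t,Z,E(t,Y)\big),\qquad V=\big(\ee\cdot\uu,\ E\ee-\partial_y\Theta\,(\ee\cdot\uu)\JJ\uu\big),\qquad\ee=(-\sin\Theta,\cos\Theta).
\end{equation}
The electric field is
\begin{equation}\label{eq:E}
E(t,y')=\int_{\{Y(t,z)<y'\}}f_*(z)\,dz-\bar\rho\,(y'+L).
\end{equation}
In particular $|E|\le\cM/L_x$, so speeds change by at most a constant on $[0,T]$. Over one period, $\Theta$ changes by an odd multiple of $\pi$. Hence $\ee$ and $V$ change sign when $t$ is replaced by $t+\tau$.

\subsection{Ground states that vanish near the walls}

Under the assumptions of Theorem~\ref{thm:upper}(i), $\Phi$ vanishes for large arguments, so $f_*$ has compact support in $\Omega$. If two flows $Z$ and $Z^0$ transport $f_*$, then \eqref{eq:E} gives
\begin{equation}\label{eq:stab}
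\|E-E^0\|_\infty\le2\|\rho^0\|_\infty\sup_{\operatorname{supp}f_*}|Y-Y^0|.
\end{equation}
Densities are bounded because velocities are. By \eqref{eq:stab} and Picard iteration, \eqref{eq:char}--\eqref{eq:E} has a unique solution for as long as the support stays away from the walls. It preserves volume and energy. We fix $r$ and use the pulse of Lemma~\ref{lem:pulse}(c).

\emph{Step 1: the uncontrolled motion.} Let $Z^{\rm f}$, $E^{\rm f}$ and $f^{\rm f}$ describe the solution with $B=0$, for small times of either sign. Set $\cD^0(f)=\frac12\int(\ax y^2+\av v_y^2)f$, so that $\cD\le\cD^0$ and $\cD^0(f_*)=\cD_*$. Using $\partial_tE=-j_y$, we find along this solution
\[
\frac d{dt}\Big(\cD^0+\frac\av2\|E-E_*\|_2^2\Big)=\int Gj_y,\qquad\frac d{dt}\int Gj_y=\int(G'v_y^2+GE)f.
\]
At $t=0$ the first right-hand side vanishes. The second is continuous in time and equals $A$ at $t=0$, by \eqref{eq:moments}. Therefore
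\begin{equation}\label{eq:free}
\cX(f^{\rm f}(t))\le\frac A2t^2+o(t^2).
\end{equation}

\emph{Step 2: comparison with instantaneous reversals.} Let $s(t)=1$ on $[-\tau/2,\tau/2)$, extended by $s(t+\tau)=-s(t)$, and let $S(t)=\int_0^ts$. The sawtooth $S$ has mean square $\tau^2/12$, and $S(T)=0$. The pair $Z^0(t)=Z^{\rm f}(S(t))$, $E^0(t)=E^{\rm f}(S(t))$ solves \eqref{eq:char}--\eqref{eq:E} with $V$ replaced by $V^0=s(t)(u_y,0,E)$.

The difference $V-V^0$ vanishes outside the pulses and changes sign after each period. Since $\bar\theta$ is bounded and the kernels are $C^2$, both vector fields are bounded and Lipschitz in $(Z,E)$ on bounded sets, uniformly in $\eps$. The map $t\mapsto(Z^0,E^0(t,Y^0))$ is uniformly Lipschitz as well. The contributions of two consecutive pulses to the following integral thus cancel up to $C\delta\tau$, and
\[
\Big|\int_0^t(V-V^0)\big(t',Z^0,E^0(t',Y^0)\big)\,dt'\Big|\le C\delta+C\,\frac T\tau\,\delta\tau\le C\delta.
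\]
Together with \eqref{eq:stab}, this shows that $D(t)=\sup_{\operatorname{supp}f_*}|Z-Z^0|$ satisfies $D(t)\le C\delta+C\int_0^tD$. Hence $D\le C\delta$ and $|Z-z|\le C\tau$. For small $\eps$ the support does not approach the walls, and the solution exists on $[0,T]$.

\emph{Step 3: the cost.} Outside the pulses $\vv=\pm\uu$, and $\cD$ is invariant under $\vv\mapsto-\vv$. By \eqref{eq:free} and $\delta=O(\tau^3)$, we have there
\[
\cX(f(t))\le\frac A2S(t)^2+o(\tau^2).
\]
In particular $\cX(f(T))=o(\tau^2)$. During a pulse, $|Z-z|\le C\tau$ gives $\cX(f)=\cW(\theta)+O(\tau)$ and $\int\cK_k\rho=m_k+O(\tau)$. Each of the $T/\tau$ pulses therefore costs at most $(1+Cr+o(1))\sigma$. Altogether,
\[
\cJ-(T+1)\cD_*\le(1+Cr+o(1))\,T\Big(\frac{A\tau^2}{24}+\frac\sigma\tau\Big).
\]
Since $r$ is arbitrary, this proves Theorem~\ref{thm:upper}(i). \qed

\subsection{General ground states}

We now take the uniform pulse $\bar\theta(t)=(t/\eps)\one$, with $\delta=\pi\eps$. Then $\Theta$ depends only on time.

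To construct a solution, we unfold the slab by reflection into a circle of length $4L$, extending $E$ and $B$ oddly across the walls. The usual mollification of the fields gives a bounded weak solution with this symmetry and with bounded energy. Its vector field $(v_y,Bv_y,E-Bv_x)$ is divergence-free, belongs to $L^1_t BV_{\rm loc}$, and grows at most linearly. Such a vector field has a measure-preserving flow, defined almost everywhere, which transports every bounded solution of the continuity equation \cite{Ambrosio,AmbrosioCrippa}. The energy is conserved, because $E$ is bounded and $\partial_tE=-j_y$. We fold this flow back into the slab and write $\langle\vv\rangle=1+|\vv|$, where $\vv$ is the initial velocity.

\emph{Step 1: particles move little.} The vector ${\bf S}(t)=\int_0^t\ee$ is $O(\tau)$. Away from the walls,
\[
\frac d{dt}(Y-{\bf S}\cdot\uu)=-E\,{\bf S}\cdot\ee=O(\tau).
\]
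So $Y$ varies by at most $C\tau\langle\vv\rangle$ on any time interval without wall contact. For a particle that touches only one wall, we apply this before its first contact and after its most recent one. If a particle passes from one wall to the other, then $2L\le C\tau\langle\vv\rangle$. In all cases $|Y-y|\le C\tau\langle\vv\rangle$. Since $f_*(y,\vv)\le f_*(0,\vv)$, formula \eqref{eq:E} gives
\begin{equation}\label{eq:Eclose}
\|E(t)-E_*\|_\infty\le C\tau\int\langle\vv\rangle f_*(0,\vv)\,d\vv\le C\tau.
\end{equation}

\emph{Step 2: most particles nearly conserve $w$.} Call $z$ exceptional if its trajectory touches a wall during a pulse. If also $\langle\vv\rangle\le R$, the particle is within $CR\delta$ of a wall when that pulse begins. By preservation of volume, such $z$ form a set of measure at most $CR^3\delta T/\tau\le CR^3\tau^2$. Along the other trajectories, reflections only change the sign of $u_y$, and
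\[
\frac d{dt}\Big(\frac\mu2u_x^2+\frac\nu2u_y^2+\nu\phi_*(Y)\Big)=\nu(E-E_*)\,\ee\cdot\uu+\av E\,u_x\sin\Theta.
\]
The last term vanishes outside the pulses, whose total duration is $O(\tau^2)$. Since $w_0-\nu\phi_*$ is Lipschitz, Step 1 yields $|w(Z)-w(z)|\le C\tau\langle\vv\rangle$ for nonexceptional $z$.

\emph{Step 3: the cost.} For $a>0$ let $\Delta_a$ be the symmetric difference of $\{w<a\}$ and $\{w\circ Z<a\}$. Preservation of volume gives $\int(a-w)_+=\int(a-w\circ Z)_+$, and therefore
\[
\int_{\{w<a\}}(w\circ Z-w)\,dz=\int_{\Delta_a}|w\circ Z-a|\,dz.
\]
On $\Delta_a$ we have $\langle\vv\rangle\le R:=C\sqrt{1+a}$. Its nonexceptional points lie in $\{|w-a|\le C\tau R\}$, which has measure at most $C\tau R$ because the velocity is two-dimensional. They contribute at most $C\tau^2R^2$. The exceptional points contribute at most $C\tau^2R^5$. By the layer-cake formula for $\Phi$,
\[
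\int(w\circ Z-w)f_*\,dz\le C\tau^2\int_0^\infty(1+a)^{5/2}\,|d\Phi(a)|\le C\tau^2.
\]
The last integral is finite because $\int|\vv|^3f_*<\infty$ implies $\int a^{3/2}\Phi(a)\,da<\infty$.

Outside the pulses, conservation of energy, the identity \eqref{eq:expansion} and \eqref{eq:Eclose} now give $\cX(f)\le\cD^0(f)-\cD_*\le C\tau^2$. This includes $t=T$. During the pulses $\cX+\frac\gamma2\cR\le C$. Hence $\cJ-(T+1)\cD_*\le C\tau^2\le C\eps^{2/3}$, which proves Theorem~\ref{thm:upper}(ii). \qed

\section{Application to the double Sod test}\label{sec:sod}

The inequality $\cD\ge\cD_*$ holds for all values of the parameters. We make it explicit for the double Sod test of \cite{ADFP}, in which $L=0.75$, $\ax=\av=20$ and $T=0.5$. The datum is a local Maxwellian whose density and temperature are $(1,1)$ for $|y|\le0.25$ and $(0.125,0.1)$ elsewhere. In this section $\langle\cdot\rangle$ denotes an average per unit mass. Initially,
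\[
\langle y^2\rangle=\frac{17}{240},\qquad\langle v_x^2\rangle=\langle v_y^2\rangle=0.82,\qquad\frac{2\cE(f_0)}\cM<1.66,\qquad\cD(f_0)<8.91\,\cM.
\]
The ground state has the same entropy as $f_0$, and Gaussians maximize the entropy for given second moments. Under $f_*$ we thus have
\[
\langle y^2\rangle\langle v_x^2\rangle\langle v_y^2\rangle\ge\frac{1.6^{-1.6}\,2^{-0.4}}{2\pi e}>0.0209,\qquad\langle v_x^2\rangle<1.66.
\]
It follows that
\[
\cD_*=10\,\cM\big(\langle y^2\rangle+\langle v_y^2\rangle\big)\ge20\,\cM\sqrt{0.0209/1.66}>2.24\,\cM.
\]
No magnetic field can bring the tracking cost of this test below a quarter of its initial value.

The bound also serves as a check on discretizations. The optimization in \cite{ADFP} uses a first-order semi-implicit scheme with $\Delta t=0.01$, which its authors note is dissipative and replace by a second-order scheme for validation. Apply the first-order time discretization to the continuous datum, with the constant field $B=50$. Since $|E|\le0.625$, the speeds satisfy
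\[
|\vv^{n+1}|\le\sqrt{0.8}\,\big(|\vv^n|+0.00625\big).
\]
Hence $|\vv^n|\le0.8^{n/2}|\vv^0|+0.053$ and $|y^{50}-y^0|\le0.085|\vv^0|+0.027$. By Minkowski's inequality, the tracking cost at time $T$ is less than $1.7\,\cM$. The time-discrete problem therefore contains states that are better than any state reachable by \eqref{eq:VP}.

\section{Conclusions}\label{sec:conclusions}

For fixed smooth kernels, and under (H1) and (H2), the cost of magnetic confinement exceeds the value allowed by the conservation laws by at least a multiple of $\gamma^{1/3}+\Bm^{-2/3}$ per unit time when this quantity is small. For the ground-state data of Theorem~\ref{thm:upper}, periodic pulses attain this order, and in case (i) the constant as well. The instantaneous law stays a fixed distance away. A pulse raises the tracking cost before it brings any benefit, and near the ground state the feedback opposes exactly this rotation.

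Our upper bounds concern only ground-state data and fixed horizons. We do not prove that $\cD_*+(1+o(1))\lambda$ is the long-time optimal cost for other data. The threshold $\eps_0$ comes from compactness and depends on the kernels, so we do not claim that the parameters of \cite{ADFP} lie in the asymptotic regime. If the partition is refined as $\gamma\to0$, with $\Bm=\infty$, Remark~\ref{rem:free} and Theorem~\ref{thm:upper} place the excess for those data, on a fixed horizon $T\ge1$, between $c\gamma^{1/2}$ and $C\gamma^{1/3}$. Its exact order is open. Finally, the model neglects the electric field induced by a varying $B$, which would matter for a physical realization of fast pulses.

\appendix

\section{Derivation of the ground state}\label{app:ground}

We prove Proposition~\ref{prop:ground}. Every $g\in\cC$ satisfies $g\le\|f_0\|_\infty$, and so $\rho^2\le C\int|\vv|^2g\,d\vv$. The set $\cA$ is thus weakly compact in $L^1$. Along weakly convergent sequences in $\cA$, the densities converge weakly in $L^2$, the fields converge strongly in $L^2$, the means $\bar y$ and $\bar v$ converge, and $\cD$ is lower semicontinuous. The set $\cC$ is invariant under measure-preserving bijections of $\Omega$.

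We use the bathtub principle in the following form. Let $w$ be bounded below, with $|w|\le C(1+|\vv|^2)$, null level sets, and $w\ge c|\vv|^2-C$. Then $\int wg$ has a unique minimizer on $\cC$, namely the rearrangement $\Phi(w)$ of $f_0$ that is nonincreasing in $w$. Indeed, $\int_{\{w<a\}}\Phi(w)=\Gamma(|\{w<a\}|)$ for all $a$, and by the layer-cake formula the minimizers are exactly the $g\in\cC$ with this property. For such $g$ we have $\int g\Phi(w)=\int\Phi(w)^2$. The Hardy--Littlewood--P\'olya inequality gives $\|g\|_2\le\|f_0\|_2=\|\Phi(w)\|_2$, so $g=\Phi(w)$.

\emph{The multiplier.} Apply this principle with $w=|\vv|^2$. The minimizer has no electric field, and by (H1) its energy is strictly less than $\cE(f_0)$. The convex problem of minimizing $\cD^0(g)=\frac12\int(\ax y^2+\av v_y^2)g$ over $\cA$ therefore satisfies Slater's condition. Let $\cD_*$ denote its minimum. There is $\mu\ge0$ such that
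\[
\cD^0(g)+\mu\big(\cE(g)-\cE(f_0)\big)\ge\cD_*\qquad\text{for all }g\in\cC.
\]
The volume-preserving map $(v_x,v_y)\mapsto(2v_x,v_y/2)$ strictly lowers $\cD^0$, so $\mu>0$.

\emph{The dispersion terms.} Given $g\in\cC$, we average it in $x$, translate $v_y$ by $-\bar v$, translate $y$ by $-\bar y$ modulo $2L$, and average the result with its mirror image in $y$. This produces $\tilde g\in\cC$ with
\[
\cD^0(\tilde g)\le\frac12\int\big[\ax(y-\bar y)^2+\av(v_y-\bar v)^2\big]g=\cD(g)-\frac\cM2\big(\alpha_{\mathrm x}\bar y^2+\alpha_{\mathrm v}\bar v^2\big).
\]
The kinetic energy does not increase. By convexity, averaging in $x$ does not increase the field energy. For densities depending only on $y$, consider the energy of $E$ minus its mean. It is convex, invariant under cyclic translations and mirror symmetry, at most the field energy, and equal to it for even densities. Hence $\cE(\tilde g)\le\cE(g)$, and
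\begin{equation}\label{eq:dual}
\cD(g)+\mu\big(\cE(g)-\cE(f_0)\big)\ge\cD_*+\frac\cM2\big(\alpha_{\mathrm x}\bar y^2+\alpha_{\mathrm v}\bar v^2\big)\qquad\text{for all }g\in\cC.
\end{equation}
Since $\cD\le\cD^0$, the minimum of $\cD$ on $\cA$ is attained and equals $\cD_*$. Every minimizer has $\bar y=\bar v=0$ and energy $\cE(f_0)$, and it minimizes $\cD^0+\mu\cE$ on $\cC$.

\emph{Proof of} (a) \emph{and} (b). The field energy is strictly convex in the density. All minimizers of $\cD^0+\mu\cE$ therefore have the same density $\rho_*$, which by symmetry is even in $y$ and independent of $x$. Let $f_*$ be one of them and define $w$ as in (a). Expanding the square gives
\begin{equation}\label{eq:expansion}
(\cD^0+\mu\cE)(g)-(\cD^0+\mu\cE)(f_*)=\int w\,(g-f_*)+\frac\mu2\|\EE[g]-\EE[f_*]\|_2^2.
\end{equation}
By convexity of $\cC$, $f_*$ minimizes $\int wg$. So it is unique and equals $\Phi(w)$.

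Integration in $\vv$ gives
\[
\rho_*=\frac{2\pi}{\sqrt{\mu\nu}}\int_{w_0}^\infty\Phi(a)\,da,\qquad
\nu p_*=\mu\int v_x^2f_*\,d\vv=\frac{2\pi}{\sqrt{\mu\nu}}\int_{w_0}^\infty(a-w_0)\Phi(a)\,da.
\]
Thus $\rho_*$ is a nonincreasing Lipschitz function of $w_0$, and $w_0\in C^2$. We also obtain $\nu p_*'=-\rho_*(\ax y-\mu E_*)$, and the two identities in \eqref{eq:moments} follow.

Next, $w_0''=\ax-\mu(\rho_*-\bar\rho)$, with $w_0'(0)=0$ and $w_0'(L)=\ax L>0$. Suppose that $w_0'<0$ on a maximal subinterval of $(0,L)$. There $\rho_*$ is nondecreasing, so $w_0'$ is concave and vanishes at both ends, which is a contradiction. Hence $w_0$ is nondecreasing and $\rho_*$ is nonincreasing on $[0,L]$. The odd function $E_*$ is then concave on $[0,L]$ and vanishes at both ends. So $E_*\ge0$ there, and $|G|\ge\ax|y|$.

\emph{Proof of} (c). The first statement follows from compactness, lower semicontinuity and uniqueness. If $g_n\to f_*$ in distributions, the convergence is weak in $L^1$, and the field energies converge. Since $\cE(g_n)\le\cE(f_*)$, the kinetic energies converge too. Hence $|\vv|^2g_n$ is tight, and the moments converge. In the product $\rho\EE$, one factor converges weakly and the other strongly in $L^2$.

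\emph{Proof of} (d). The function $g'(\xx,\vv)=g(\xx,\vv+\boldsymbol\xi(\xx))$ belongs to $\cC$ and has the same density as $g$. Using $\cE(g)\le\cE(f_0)$ and applying \eqref{eq:dual} to $g'$, we get
\[
\cX(g)\ge(\cD+\mu\cE)(g)-(\cD+\mu\cE)(g')\ge\frac\mu2\int\rho|\boldsymbol\xi|^2+\frac\av2\int\rho(\xi_y-\bar v)^2.
\]
Since $\int\rho\xi_y^2\ge\int\rho(\xi_y-\bar v)^2$, both inequalities in \eqref{eq:coercive} follow. \qed

\medskip
The layer-cake formula also gives $\int w^{3/2}f_*\le\int w^{3/2}f_0$. So $f_*$ has a finite third moment whenever $f_0$ does.

\begin{remark}\label{rem:waterbag}
Choose $\mu,\Phi_0>0$ and $y_0\in(0,L)$, and set $\kappa=2\pi\Phi_0/\sqrt{\mu\nu}$ and $k=\sqrt{\mu\kappa}$. Define $\bar\rho>0$ and $\rho_*$ by
\[
\bar\rho L=\Big(\bar\rho+\frac\ax\mu\Big)\Big(y_0-\frac{\tanh ky_0}k\Big),\qquad
\rho_*=\Big(\bar\rho+\frac\ax\mu\Big)\Big(1-\frac{\cosh ky}{\cosh ky_0}\Big)_+.
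\]
Then $\rho_*$ has mean $\bar\rho$. The associated $w_0$ is even and strictly convex, and $w_0''=-\rho_*''/\kappa$ for $|y|<y_0$. Hence $\rho_*=\kappa(w_0(y_0)-w_0)_+$, which is the density of the function equal to $\Phi_0$ on $\{w<w_0(y_0)\}$ and to zero elsewhere. The identity \eqref{eq:expansion} holds for this function, and with the bathtub principle it shows that the function is its own ground state. It vanishes for $|y|\ge y_0$.
\end{remark}

\section{Analysis of the instantaneous control}\label{app:inst}

We prove Theorem~\ref{thm:inst}. It suffices to bound $\int\cX\,dt$ from below on time intervals of length one. Suppose, after translating time, that a sequence of solutions satisfies $\int_0^1\cX\,dt\le\delta_n^4$, where $0<\delta_n\to0$.

Fix $\chi$ as in Section~\ref{sec:lower}. By Lemma~\ref{lem:pulse}(a), we can fix $r\in(0,1)$ so that $\nabla\cW\ne0$ for $0<|\theta|\le r$ and $Q\ge3h/4$ for $|\theta|\le r$. Choose reference times $t_n\in[0,1/2]$ with $\cX(f(t_n))\to0$, and let $I_n=[t_n,t_n+\delta_n]$. Suppose that
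\begin{equation}\label{eq:trapped}
|\theta|\le r\quad\text{on }I_n
\end{equation}
along a subsequence. Then \eqref{eq:q} gives $\dot q\ge h/2$ and $q^2\le C\cX$ on $I_n$. Hence $\int_{I_n}\cX\,dt\ge c\,\delta_n^3$, which is a contradiction for large $n$.

\emph{The instantaneous law.} We show that \eqref{eq:trapped} holds. Lemma~\ref{lem:freeze} applies on $I_n$ up to the first time at which $|\theta|=r$. There $H=\gamma\,\mathrm{diag}(m_k+o(1))$, so $H\bb\cdot\bb\ge c|H\bb|\,|\bb|$.

The vector ${\bf n}=\FF-H\bb$ satisfies ${\bf n}\cdot\bb\ge{\bf n}\cdot\bb'$ for every $\bb'$ in the constraint set. If $\Bm=\infty$, then ${\bf n}=0$. Otherwise the constraint set contains the cube $|\bb'|\le\Bm$ and is contained in a fixed multiple of it, so ${\bf n}\cdot\bb\ge c|{\bf n}|\,|\bb|$. In both cases $\FF\cdot\bb\ge c|\FF|\,|\bb|$, with $c$ independent of $\gamma$ and $\Bm$. By \eqref{eq:freeze},
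\[
\frac d{dt}\cW(\theta)=\nabla\cW(\theta)\cdot\bb\le\big(-c|\nabla\cW(\theta)|+o(1)\big)|\bb|.
\]
On the compact set $\{|\theta|\le r,\ \cW\ge\omega(r)/2\}$, the gradient of $\cW$ is bounded away from zero. For large $n$ the right-hand side is nonpositive there. So $\cW(\theta)$ never exceeds $\omega(r)/2$, the value $|\theta|=r$ is not reached, and \eqref{eq:trapped} holds.

\emph{Static fields.} Now $\theta=(t-t_n)\bb_n$. If $|\bb_n|\delta_n\le r$ along a subsequence, then \eqref{eq:trapped} holds. Otherwise $s_n=r/|\bb_n|\to0$. Since $\int_0^1\cX\,dt\to0$, we can choose $t_n\in[0,1/2]$ anew so that $\cX$ tends to zero both at $t_n$ and at $t_n+s_n$. Lemma~\ref{lem:freeze} on $[t_n,t_n+s_n]$ gives $\cX(f(t_n+s_n))\ge\omega(r)-o(1)$, which is again a contradiction. \qed

\end{document}
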